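# Error floors and an $n^{-1/4}$ barrier for the regularized particle filter with finitely many particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized particle filter for a static parameter when it resamples at every step and the number $N$ of particles is fixed. From a Gaussian moment recursion that neglects Monte Carlo error, Carmier, Kyrgyzov and Cournède derived an error floor for a constant bandwidth factor $\alpha$, and found that $\alpha_n=O(1/n)$ restores the rate $n^{-1/2}$. We prove a floor for the particle system itself. With multinomial selection and $N\alpha$ above an absolute constant, the time-averaged mean squared error is at least of order $\alpha$, in every dimension and every model with a quadratic Kullback–Leibler bound. We then show that, in the Gaussian model, no bandwidth sequence restores the optimal rate. With multinomial selection, the particles almost surely fail to converge to the parameter. With systematic selection, their almost sure rate cannot beat $n^{-1/4}$, up to logarithms, and this exponent is attained in dimension one. Under both schemes, $\alpha_n=O(1/n)$ gives an inconsistent filter.

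## 1 Introduction

Particle filters [2] approximate a posterior distribution by a weighted sample that is updated as data arrive. When the unknown is a static parameter, resampling can only copy existing values, and the sample soon loses its diversity [3]. The regularized particle filter (RPF) [4] counters this by adding to each resampled particle a Gaussian perturbation whose covariance is a multiple $\alpha_n$ of the sample covariance. Related constructions appear in [5, 6]. This paper asks what such a filter can learn from an unlimited stream of observations with a fixed number of particles.

We consider independent observations $y_1,y_2,\dots$ with densities $g_n(\cdot\,|\,\theta)$, where $\theta\in\mathbb R^d$. The reference case is $y_n=\theta+\eta_n$ with $\eta_n\sim\mathcal N(0,R)$. For this model, Carmier, Kyrgyzov and Cournède [1] replace sums over particles by integrals and solve the resulting recursion for the mean and covariance. Their main result (Theorem 1 of [1]) is that a constant factor $\alpha$ leaves a mean squared error of order $\alpha$. Their Theorem 2 states that $\alpha_n=O(1/n)$ removes this floor and gives the optimal rate. Both results concern the recursion, and the sampling error that it omits accumulates with time.

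As far as we know, later theory does not settle what the algorithm itself does. Time-uniform bounds for particle filters rely on mixing or minorization properties of the transitions [7, 8], which a static parameter lacks. Gerber and Douc [9] and Chen, Gerber, Andrieu and Douc [10] prove consistency for idealized filters whose perturbations have a prescribed, vanishing scale. The particle error bounds of [10] involve constants whose growth in time is unknown, and premature concentration is discussed there informally. Gerber and Heine [11] reach a nearly optimal rate with a fixed number of points, using a different algorithm with increasingly rare perturbations.

We strengthen the main theorem of [1] in two directions. First, we prove an error floor for the actual particle system, including in non-linear and non-Gaussian models. Second, we extend the obstruction from constant bandwidths to all bandwidth sequences. In particular, Theorem 2 of [1] does not carry over to any finite $N$. The outcome depends on the selection scheme, because systematic selection rarely alters a sample with nearly equal weights, whereas multinomial selection often does. Chopin, Singh, Soto and Vihola [12] analyzed this distinction for continuous-time limits of particle filters.

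Section 2 defines the filter and the problem. Section 3 treats the linear Gaussian case and Section 4 non-linear models. Section 5 lists what remains open, and three technical estimates are proved in the appendices.

## 2 The sequential Monte Carlo setting

### 2.1 Regularized particle filter

Let $N\ge2$, and let $X_n=(x_n^1,\dots,x_n^N)$ be the cloud of particles held before $y_n$ is observed. The initial particles are independent $\mathcal N(\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite. At step $n$ the filter computes normalized weights $w_n^i\propto g_n(y_n\,|\,x_n^i)$ and the measure $\hat\pi_n=\sum_iw_n^i\delta_{x_n^i}$, with mean $\mu_n$ and covariance $\Sigma_n$. Its estimate of the posterior is

$$p_n=\hat\pi_n*\mathcal N(0,H_n),\qquad H_n=\alpha_n\frac N{N-1}\Sigma_n .$$

The *schedule* $(\alpha_n)$ is any deterministic sequence in $[0,1]$. The usual choice [4, 1] is the constant $\alpha_h=\big(4/(N(d+2))\big)^{2/(d+4)}$.

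The next cloud is $x_{n+1}^j=x_n^{a_j}+\xi^j$. Given $X_n$ and $y_n$, the $\xi^j$ are independent $\mathcal N(0,H_n)$ and independent of the ancestors $a=(a_1,\dots,a_N)$, which are selected in one of two ways.

- **Multinomial selection.** The $a_j$ are independent with law $w_n$, so the new particles are an independent sample from $p_n$.
- **Systematic selection**, as implemented in [1]. For a single uniform variable $u\in(0,1)$, $a_j$ is the smallest $i$ with $N(w_n^1+\dots+w_n^i)\ge j-1+u$.

In both cases particle $i$ has $Nw_n^i$ offspring on average.

Suppose systematic selection is applied with the same $u$ to two weight vectors $w,w'$. The results differ only if some point $j-1+u$ falls between two corresponding scaled partial sums. Hence

$$\mathbb P(a\ne a')\le N^2\|w-w'\|_1. \tag{1}$$

For equal weights, systematic selection returns $a=(1,\dots,N)$.

### 2.2 Problem statement

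Until Section 4 we use the Gaussian model. The algorithm commutes with invertible affine maps, so we take $\theta=0$ and $R=I$. Errors are thus measured in the norm defined by $R^{-1}$. Put

$$m_n=\frac1N\sum_ix_n^i,\qquad z_n^i=x_n^i-m_n,\qquad S_n=\frac1N\sum_iz_n^i(z_n^i)^T,\qquad s_n^2=\operatorname{tr}S_n .$$

We call $s_n$ the spread. The squared error of the cloud and the mean squared error of the filter are

$$r_n^2=\frac1N\sum_i|x_n^i-\theta|^2=|m_n|^2+s_n^2,\qquad \mathrm{MSE}_n=\mathbb E\int|x-\theta|^2\,p_n(dx)=\mathbb E\,r_{n+1}^2 .$$

As in [1], the error includes both the displacement of the mean and the variance. The recursion of [1] predicts $\mathrm{MSE}_n\to d\alpha(3+\alpha)/(2+\alpha)$ for constant $\alpha$, and $\mathrm{MSE}_n=O(1/n)$ when $\alpha_n=O(1/n)$. We compare these predictions with the true behavior at fixed $N$.

We write $\mathbb E_n$ for expectation given $X_1,\dots,X_n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N$ and $d$ and may change from line to line.

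We use the Robbins–Siegmund theorem [13]. If $V_n,A_n,B_n\ge0$ are adapted and $\mathbb E_nV_{n+1}\le V_n-A_n+B_n$, then almost surely on $\{\sum B_n<\infty\}$, $V_n$ has a finite limit and $\sum A_n<\infty$. Any failure of the inequality can be added to $B_n$. It therefore suffices that the inequality holds for all large $n$ on the event considered.

## 3 Finite-particle results in the linear Gaussian case

### 3.1 One step of the filter

We fix a cloud and drop the index $n$. With the innovation $v=y-m=\eta-m$, the weights are

$$w^i(v)\propto e^{t_i},\qquad t_i=v\cdot z^i-|z^i|^2/2 .$$

Write $\Sigma(v)$ for the weighted covariance, and let $\omega=\max_it_i-\min_it_i$. Since $|z^i|\le\sqrt N s$ and $Nw^i\in[e^{-\omega},e^{\omega}]$,

$$\omega\le Cs(|v|+s),\qquad \Sigma(v)\succeq e^{-\omega}S,\qquad \operatorname{tr}\Sigma(v)\le Ns^2. \tag{2}$$

For systematic selection, let $A$ be the event $a\neq(1,\dots,N)$. By (1),

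$$\mathbb P(A\,|\,v)\le C\omega. \tag{3}$$

Define

$$\Delta_n=m_{n+1}-m_n,\qquad \sigma_n^2=\mathbb E_n|\Delta_n|^2,\qquad F_n=|m_n|^2+2s_n^2 .$$

Set $\kappa=2$ for multinomial selection and $\kappa=1$ for systematic selection.

**Lemma 1.** *For every cloud,*

$$|\mathbb E_n\Delta|\le Cs^2r,\qquad \mathbb E_n|\Delta|^3\le Cs\,\sigma^2, \tag{4}$$

$$\mathbb E_ns_{n+1}^2-s^2\le-\sigma^2+Cs^3r+C\alpha s^2, \tag{5}$$

$$\mathbb E_nF_{n+1}-F\le-2m^T\Gamma m-\sigma^2+Cs^3r+C\alpha s^2. \tag{6}$$

*Here $\Gamma$ is a positive semidefinite matrix, with $\Gamma\succeq cS/(1+|m|)$ if $s\le1$. If $r\le1$, then also*

$$c\,s^{4-\kappa}\le\sigma^2\le C(s^{4-\kappa}+\alpha s^2). \tag{7}$$

*Proof.* The weights have bounded first and second derivatives as functions of $t\in\mathbb R^N$. Expanding around $\mathbb E_nt$ gives

$$|\mathbb E_nw^i-1/N|\le C|\mathbb E_nt|+C\,\mathbb E_n|t-\mathbb E_nt|^2\le Csr .$$

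Both schemes are unbiased, so

$$\mathbb E_n\Delta=\sum_i(\mathbb E_nw^i-1/N)z^i,\qquad \mathbb E_ns_{n+1}^2=\sum_i\mathbb E_nw^i\,|z^i|^2+\mathbb E_n\operatorname{tr}H-\sigma^2 .$$

This proves (5) and the first part of (4).

Write $\Delta=\Delta'+\bar\xi$, where $\Delta'=N^{-1}\sum_jz^{a_j}$ and $\bar\xi=N^{-1}\sum_j\xi^j$. We have $|\Delta'|\le\sqrt Ns$. Given $(v,a)$, the vector $\bar\xi$ is a centered Gaussian whose covariance has trace at most $C\alpha s^2$. Therefore $\sigma^2=\mathbb E_n|\Delta'|^2+\mathbb E_n|\bar\xi|^2$, and the second part of (4) follows.

The map $b(v)=\sum_iw^i(v)z^i$ has Jacobian $\Sigma(v)$. Hence

$$\mathbb E_n\Delta=\mathbb E\,b(\eta-m)=\mathbb E\,b(\eta)-\Gamma m,\qquad \Gamma=\int_0^1\mathbb E\,\Sigma(\eta-\lambda m)\,d\lambda .$$

By (4) with $m=0$, we have $|\mathbb E\,b(\eta)|\le Cs^3$. Adding $\mathbb E_n|m_{n+1}|^2-|m|^2=2m\cdot\mathbb E_n\Delta+\sigma^2$ to twice (5) gives (6). The lower bound on $\Gamma$ follows from (2) by restricting to $|\eta|\le1$ and $\lambda\le1/(1+|m|)$.

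Now let $r\le1$, so that $\mathbb E_n\operatorname{tr}\Sigma(v)\ge cs^2$. For multinomial selection, $\mathbb E_n\operatorname{tr}\Sigma(v)/N\le\mathbb E_n|\Delta'|^2\le Ns^2$, which gives (7). For systematic selection, $\Delta'$ vanishes outside $A$, so $\mathbb E_n|\Delta'|^2\le Cs^3$ by (3). Gaussian integration by parts and the Cauchy–Schwarz inequality give the converse:

$$cs^2\le\mathbb E_n\operatorname{tr}\Sigma(v)=\mathbb E_n[\eta\cdot\Delta']\le\sigma\big(\mathbb E_n[|\eta|^2\mathbf 1_A]\big)^{1/2}\le C\sigma\sqrt s .\qquad\square$$

Under systematic selection, the perturbation makes a very narrow cloud expand.

**Lemma 2.** *Assume systematic selection, $N\ge4$, $\alpha>0$ and $s>0$. With $L=\log(2/\alpha)$,*

$$\mathbb E_n\log\frac{s_{n+1}^2}{s^2}\ge\frac\alpha{2N}-CLs(1+r),\qquad \mathbb E_n\log^2\frac{s_{n+1}^2}{s^2}\le C\big(L^2+(1+r)^4\big).$$

*Proof.* By (2), $h^2:=\operatorname{tr}H\ge\alpha e^{-\omega}s^2$. Use an orthonormal basis of the vectors in $\mathbb R^N$ with zero sum. Then $Ns_{n+1}^2=|Z+W_1|^2$, where $Z$ is determined by $a$ and $W_1$ has $N-1$ independent $\mathcal N(0,H)$ components. Outside $A$ we have $|Z|^2=Ns^2$. Lemma A(b) gives

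$$\mathbb E_n\Big[\log\frac{s_{n+1}^2}{s^2}\,\Big|\,v,a\Big]\ge\log\Big(\mathbf 1_{A^c}+\frac{\alpha e^{-\omega}}N\Big)\ge\log\Big(1+\frac\alpha N\Big)-\omega-\mathbf 1_A\log\Big(1+\frac N\alpha\Big).$$

Averaging with (2) and (3) proves the first claim.

For the second, use $\log_+^2x\le x$. The bound $\mathbb E_ns_{n+1}^2\le Cs^2$ controls the positive part of the logarithm. For the negative part, Lemma A(a) gives $\mathbb E_n[h/s_{n+1}]\le C$, and $\log(s^2/h^2)\le L+\omega$. $\square$

### 3.2 The error floor for a constant bandwidth

**Theorem 1 (error floor).** *Let $\alpha_n=\alpha\in(0,1]$ for all $n$.*

*(a) There are absolute constants $K,c_0>0$ such that, with multinomial selection and $N\alpha\ge K$, in every dimension,*

$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathrm{MSE}_k\ge c_0\,\alpha .$$

*(b) With systematic selection and $N\ge4$, the same lower limit is at least $c\,\alpha^2/\log^2(2/\alpha)$.*

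Since $N\alpha_h\ge N^{3/5}/2$ in every dimension, part (a) covers the usual bandwidth once $N$ exceeds an absolute threshold.

*Proof of (a).* All constants in this part are absolute. We take $K\ge16$, so that $N\ge16$. The model enters only through two properties of the likelihood ratio $\ell(x)=g_{n+1}(y_{n+1}|x)/g_{n+1}(y_{n+1}|0)$:

$$\mathbb E\,\ell(x)=1,\qquad\mathbb E\log\ell(x)\ge-|x|^2/2. \tag{8}$$

We measure the width of a distribution $p$ by a truncated mean distance. Let $\psi(\rho)=\rho/\sqrt{1+\rho^2/\alpha}$, which is at most $\min(\rho,\sqrt\alpha)$, and set

$$Z=\frac{(x_1-x_2,\;x_3-x_4)}{\sqrt2},\qquad G(x_1,\dots,x_4)=\psi(|Z|),\qquad U(p)=\int G\,dp^{\otimes4}.$$

Condition on $\hat\pi_n$. Write $\hat U=U(\hat\pi_n)$, $U=U(p_n)$ and $h^2=\operatorname{tr}H_n$, all almost surely positive. Let $V$ be the trace of the covariance of $p_n$, and let $\mathcal R^2=|\mu_n|^2+V$. The definitions and Lemma A(a) give

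$$\frac{\alpha V}3\le h^2\le2\alpha V,\qquad \int G^2dp_n^{\otimes4}\le2V,\qquad J:=\int\frac{dp_n^{\otimes4}}{G}\le\frac2h+\frac1{\sqrt\alpha}. \tag{9}$$

We shall prove that, for $K$ large enough,

$$\mathbb E[\log U(\hat\pi_{n+1})\,|\,\hat\pi_n]-\log\hat U\ge\frac\alpha{24}-C\mathcal R^2. \tag{10}$$

*Step 1: sampling and weighting.* The new particles $x^1,\dots,x^N$ are independent with law $p_n$. Split the first $4M$ of them into $M=4\lfloor N/16\rfloor\ge N/8$ blocks of four. For block $j$, let $G_j$ be the value of $G$, let $\ell_j$ be the product of the four likelihood ratios, and let $q_j$ be the sum of the four squared norms. Write $\bar G_l$ for the mean of $G_1,\dots,G_l$, and $\bar\ell=N^{-1}\sum_i\ell(x^i)$.

In the sum defining $U(\hat\pi_{n+1})$, keep only quadruples of distinct indices. As in Hoeffding [14], the average over these quadruples equals the average of the block mean over all permutations of the particles. Concavity of the logarithm and exchangeability give

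$$\mathbb E\log U(\hat\pi_{n+1})\ge\mathbb E\log\Big(\frac1M\sum_jG_j\ell_j\Big)-4\,\mathbb E\log\bar\ell-\frac CN .$$

By (8), $\mathbb E\log\bar\ell\le0$. Apply Jensen's inequality with weights proportional to $G_j$, and then average over $y_{n+1}$ using (8). The first term on the right is then at least

$$\mathbb E\log\bar G_M-\frac12\,\mathbb E\,\frac{\sum_jG_jq_j}{\sum_jG_j}=\mathbb E\log\bar G_M-\frac12\,\mathbb E\,\frac{G_1q_1}{\bar G_M}.$$

Now $\bar G_M$ is at least half the mean of the last $M/2$ blocks, which is independent of block 1. Thus

$$\mathbb E\log U(\hat\pi_{n+1})\ge\mathbb E\log\bar G_M-\mathbb E[G_1q_1]\;\mathbb E[1/\bar G_{M/2}]-\frac CN. \tag{11}$$

*Step 2: the case $V>1$.* By (9), $J\le5/\sqrt\alpha$. By convexity, $\mathbb E[1/\bar G_l]\le J$ and $\mathbb E\log\bar G_M\ge-\log J$. Also $\mathbb E[G_1q_1]\le4\sqrt\alpha\,\mathcal R^2$. The right side of (11) is therefore at least $\log\sqrt\alpha-C-20\mathcal R^2$. Since $\hat U\le\sqrt\alpha$ and $\mathcal R^2>1$, (10) follows.

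*Step 3: the case $V\le1$.* Put $\gamma=h^2/U^2$. By (9), $J\le4/h$, and $1/J\le U\le\sqrt{2V}$. Hence

$$\alpha/6\le\gamma\le16 .$$

We first bound the gain from the perturbation. Lemma A(c) gives $\hat U^2/U^2\le e^{10V}-\gamma$. Since $\log x\le x-1$,

$$\log U-\log\hat U\ge\gamma/2-CV. \tag{12}$$

Next we bound the loss from sampling. Both $l=M$ and $l=M/2$ are even and satisfy $2V/(lU^2)\le96\gamma/K$. Lemma B and the inequality $e^{-x}\le x^{-3/2}$ give

$$\mathbb E[U/\bar G_l]\le1+\frac{768\gamma}K+8\gamma^{-1/2}e^{-K/(384\gamma)}\le1+\frac{C\gamma}K .$$

In particular, $\mathbb E\log\bar G_M\ge\log U-C\gamma/K$ and $\mathbb E[1/\bar G_{M/2}]\le C/U$.

Finally we bound the loss from weighting. From $|x|^2\le2|\mu_n|^2+2|x-\mu_n|^2$ and $G\le\sqrt\alpha$ we get $\mathbb E[G_1q_1]\le8|\mu_n|^2U+8\sqrt\alpha\,V$. Since $\sqrt\alpha\,V/U\le\sqrt{3\gamma V}$,

$$\mathbb E[G_1q_1]\;\mathbb E[1/\bar G_{M/2}]\le C|\mu_n|^2+C\sqrt{\gamma V}\le C\mathcal R^2+\gamma/8 .$$

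Insert these bounds and $1/N\le6\gamma/K$ into (11), and add (12). The left side of (10) is at least $(3/8-C/K)\gamma-C\mathcal R^2$. For large $K$ this is at least $\gamma/4-C\mathcal R^2$, which proves (10).

*Step 4: summation.* Inequality (11), applied to the prior in place of $p_n$, shows that $\mathbb E\log U(\hat\pi_1)>-\infty$. Moreover $U(\hat\pi_{n+1})\le1$ and $\mathbb E\,\mathcal R^2=\mathrm{MSE}_n$. Summing (10) yields

$$C\sum_{k\le n}\mathrm{MSE}_k\ge\frac{n\alpha}{24}+\mathbb E\log U(\hat\pi_1).$$

*Proof of (b).* Sum the first inequality of Lemma 2 and use $\log s_{n+1}^2\le r_{n+1}^2$. This gives

$$\frac{n\alpha}{2N}\le-\mathbb E\log s_1^2+CL\sum_{k\le n+1}\mathbb E(r_k+r_k^2).$$

By the Cauchy–Schwarz inequality, the lower limit $x$ in the statement satisfies $\sqrt x+x\ge c\alpha/L$, which proves the claim. $\square$

Inequality (10) identifies the cause of the floor. The perturbation increases the logarithm of the width at a rate of order $\alpha$, and sampling cannot cancel this when $N\alpha$ is large. The data can cancel it only at a rate proportional to the squared error.

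### 3.3 Limits of kernel bandwidth modulation

We now allow an arbitrary schedule. The following heuristic guides the proofs. The data pull the mean towards $\theta$ at rate $s^2$, while resampling adds noise of variance $\sigma^2$, so the squared error should settle near $\sigma^2/s^2$. By (7), this ratio is at least of order $1$ for multinomial selection and of order $s$ for systematic selection. Keeping $\sum s_n^2$ infinite requires $s_n\gtrsim n^{-1/2}$, which suggests the rate $n^{-1/4}$.

A proof must also exclude that the cloud freezes exactly at $\theta$. For this we bound the information that one step extracts from an observation. For a fixed cloud, let $P_e$ be the law of the next cloud when $v\sim\mathcal N(e,I)$. The true transition is $P_{-m}$.

**Lemma 3.** *For all $e,\delta\in\mathbb R^d$, the divergence $\chi^2(P_{e+\delta}\,\|\,P_e)$ is finite. If $|\delta|\le1$, it is at most $Cs^\kappa|\delta|^2$.*

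The proof is in Appendix C. The next argument is a $\chi^2$ version of the absolute continuity criterion of Kabanov, Liptser and Shiryaev [15].

**Lemma 4.** *The event $\{r_n\to0\text{ and }\sum_ns_n^\kappa|m_n|^2<\infty\}$ has probability zero.*

*Proof.* Let $\mathbb Q$ be the law of the chain with the same initial distribution and with transitions $P_0$. These transitions commute with translations. Since $m_1$ is independent of the centered initial cloud, it is independent under $\mathbb Q$ of the process $(m_n-m_1)$. As $m_1$ has a density, $\mathbb Q(m_n\to0)=0$.

Let $\Lambda_n$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $\sigma(X_1,\dots,X_n)$. Let $\chi_n^2=\chi^2(P_{-m_n}\|P_0)$, computed at the cloud $X_n$. Then $\mathbb E_n^{\mathbb Q}\Lambda_{n+1}^2=\Lambda_n^2(1+\chi_n^2)$.

Fix $B>0$ and put $T=\inf\{n:\sum_{k\le n}\chi_k^2>B\}$. The process

$$\Lambda_{n\wedge T}^2\prod_{k<n\wedge T}(1+\chi_k^2)^{-1}$$

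is a $\mathbb Q$-martingale with mean one. Hence $\mathbb E^{\mathbb Q}\Lambda_{n\wedge T}^2\le e^B$, and $\Lambda_{n\wedge T}$ is uniformly integrable. So $\mathbb P\ll\mathbb Q$ on the history up to $T$, and $\mathbb P(m_n\to0,\ T=\infty)=0$.

Letting $B\to\infty$ gives $\mathbb P(m_n\to0,\ \sum\chi_n^2<\infty)=0$. Lemma 3 concludes the proof. $\square$

The last ingredient says that a cloud can absorb only a limited amount of noise while staying near $\theta$.

**Lemma 5.** *Let $0<\rho\le1$, let $k<l$ be integers, and let $\tau=l\wedge\inf\{n\ge k:r_n>\rho\}$. Then*

$$\mathbb E\sum_{n=k}^{\tau-1}\sigma_n^2\le C\rho^2\Big(1+\mathbb E\sum_{n=k}^{\tau-1}s_n^2\Big).$$

*Proof.* Call the left side $\mathcal S$; it is finite by (7). For $k\le n<\tau$, (4) gives $\mathbb E_n|m_{n+1}|^2-|m_n|^2\ge\sigma_n^2-C\rho^2s_n^2$. Therefore

$$\mathcal S\le\mathbb E\big[|m_\tau|^2\mathbf 1_{\tau>k}\big]+C\rho^2\,\mathbb E\sum_{n=k}^{\tau-1}s_n^2 .$$

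On $\{\tau>k\}$, for any $B>0$,

$$|m_\tau|^2\le2\rho^2+2|\Delta_{\tau-1}|^2\le2(1+B^2)\rho^2+\frac2{B\rho}\sum_{n=k}^{\tau-1}|\Delta_n|^3 .$$

By (4), the last term has expectation at most $C\mathcal S/B$. Choose $B$ so that this is at most $\mathcal S/2$. $\square$

**Theorem 2 (no schedule restores the optimal rate).** *Let $N\ge2$ and $d\ge1$, and let $(\alpha_n)$ be any schedule.*

*(a) With multinomial selection, $\mathbb P(r_n\to0)=0$. If $\alpha_n\to0$, all particles converge almost surely to a common random point different from $\theta$, and $\liminf_n\mathrm{MSE}_n>0$.*

*(b) With systematic selection, almost surely*

$$\limsup_{n\to\infty}\;n^{1/4}(\log n)^{1/2}\,r_n=\infty .$$

*(c) With either scheme, $\limsup_nn^{2/(2+\kappa)}\,\mathrm{MSE}_n>0$. In particular, $\mathrm{MSE}_n=O(1/n)$ is impossible.*

*Proof of (a).* In Lemma 5 we have $\sigma_n^2\ge cs_n^2$ by (7). For a small fixed $\rho$ we can absorb the sum on the right and obtain $\mathbb E\sum_{n=k}^{\tau-1}s_n^2\le C$, uniformly in $k$ and $l$. Let $l\to\infty$. On $\{r_n\to0\}$ we have $\tau=\infty$ for some $k$, so $\sum s_n^2<\infty$ almost surely on this event. By Lemma 4, the event is null.

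Now suppose $\alpha_n\to0$, and let $D_n$ be the diameter of the cloud. All ancestors coincide with probability $\sum_i(w^i)^N\ge N^{1-N}$, and $\mathbb E_n\max_j|\xi^j|\le C\sqrt{\alpha_n}D_n$. Hence

$$\mathbb E_nD_{n+1}\le\big(1-N^{1-N}+C\sqrt{\alpha_n}\big)D_n,\qquad\mathbb E_n|\Delta_n|\le CD_n .$$

Thus $\sum D_n$ and $\sum|\Delta_n|$ are almost surely finite, and the particles have a common limit. By the first part, this limit is almost surely not $\theta$. Fatou's lemma gives the last claim.

*Proof of (b).* Fix an integer $B$ and put $\rho_j=B\,2^{-j/4}j^{-1/2}$. For large $j$, apply Lemma 5 with $k=2^j$, $l=2^{j+1}$ and $\rho=\rho_j$, and call the stopping time $\tau_j$. Here $\sigma_n^2\ge cs_n^3$, and Young's inequality gives $C\rho^2s^2\le\frac c2s^3+C'\rho^6$. Since $2^j\rho_j^4\le B^4$,

$$\mathbb E\sum_{n=2^j}^{\tau_j-1}s_n^3\le C(\rho_j^2+2^j\rho_j^6)\le C_B\,\rho_j^2 .$$

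By Hölder's inequality,

$$\mathbb E\sum_{n=2^j}^{\tau_j-1}s_n|m_n|^2\le\rho_j^2\,2^{2j/3}(C_B\,\rho_j^2)^{1/3}=C_B'\,j^{-4/3},$$

which is summable in $j$. On the event that $\tau_j=2^{j+1}$ for all large $j$, we therefore have $r_n\to0$ and $\sum s_n|m_n|^2<\infty$ almost surely. By Lemma 4, this event is null. If the upper limit in (b) is finite, the event occurs for some integer $B$. This proves (b).

*Proof of (c).* We use the two-point method [16], with constants that may also depend on $\Sigma_0$. For $|\delta|\le1$, let $\mathbb P^\delta$ be the law of the chain with all particles translated by $\delta$. Its transition from a cloud with mean $m$ is $P_{-m+\delta}$. Since $\mathrm{KL}\le\chi^2$, the chain rule and Lemma 3 give, up to time $n$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\delta)\le C|\delta|^2\Big(1+\sum_{k<n}\mathbb E\,s_k^\kappa\Big).$$

Choose $|\delta|$ so that the right side equals $1/8$. By Pinsker's inequality, the disjoint events $\{|m_n|<|\delta|/2\}$ and $\{|m_n+\delta|<|\delta|/2\}$ have probabilities that differ by at most $1/4$. The first thus has probability at most $5/8$, and

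$$\mathbb E|m_n|^2\ge\frac c{1+\sum_{k<n}\mathbb E\,s_k^\kappa}. \tag{13}$$

If $\mathbb E\,r_n^2=o(n^{-2/(2+\kappa)})$, the denominator is $o(n^{2/(2+\kappa)})$ by Jensen's inequality. This contradicts (13). $\square$

### 3.4 Schedules for systematic selection

Theorem 2 leaves room for slow convergence under systematic selection. We now show that the schedules recommended in [1] do not converge at all, and that a slower one reaches the exponent $1/4$.

**Theorem 3.** *Assume systematic selection.*

*(a) Let $N\ge2$, $d\ge1$ and $\alpha_n=O(n^{-\gamma})$ for some $\gamma>1/2$. Then $\liminf_nr_n>0$ almost surely, and $\liminf_n\mathrm{MSE}_n>0$.*

*(b) Let $N\ge4$, $d=1$ and $\alpha_n=\min\{1,\,n^{-1/2}\log^3(n+1)\}$. Then almost surely*

$$r_n=O(n^{-1/4}\log^6n).$$

*Proof of (a).* By Lemma 1 and Young's inequality, there is $\rho_0\in(0,1]$ such that, whenever $r_n\le\rho_0$,

$$\mathbb E_ns_{n+1}^2\le s_n^2-cs_n^3+C\alpha_n^3,\qquad\mathbb E_nF_{n+1}\le F_n+C\alpha_n^3. \tag{14}$$

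We first show that $\{r_n\to0\}$ is null, arguing almost surely on this event. Fix $\beta\in(1/2,1)$ with $\beta<3\gamma-1$. By (14) and the inequality $s^2/n\le\frac c2s^3+Cn^{-3}$, for all large $n$,

$$\mathbb E_n\big[(n+1)^\beta s_{n+1}^2\big]\le n^\beta s_n^2-cn^\beta s_n^3+Cn^\beta(\alpha_n^3+n^{-3}).$$

The Robbins–Siegmund theorem gives $\sum n^\beta s_n^3<\infty$. Since $s^2\le n^\beta s^3+n^{-2\beta}$, we get $\sum s_n^2<\infty$. By (7), we also get $\sum n^\beta\sigma_n^2<\infty$.

The martingale $\sum n^{\beta/2}(\Delta_n-\mathbb E_n\Delta_n)$ therefore converges. Summation by parts gives $\sum_{k\ge n}(\Delta_k-\mathbb E_k\Delta_k)=o(n^{-\beta/2})$. Put $m_n^*=\sup_{k\ge n}|m_k|$. From $m_n=-\sum_{k\ge n}\Delta_k$ and (4),

$$m_n^*\le o(n^{-\beta/2})+Cm_n^*\sum_{k\ge n}s_k^2+C\sum_{k\ge n}s_k^3 .$$

So $|m_n|^2=O(n^{-\beta})$. Since $\beta>1/2$, the Cauchy–Schwarz inequality gives $\sum s_n|m_n|^2<\infty$. By Lemma 4, $\mathbb P(r_n\to0)=0$.

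It remains to show that $\liminf r_n=0$ almost surely implies $r_n\to0$. Let $\epsilon_n=C\sum_{k\ge n}\alpha_k^3$. By (14), $F_n+\epsilon_n$ is a nonnegative supermartingale as long as $r_n\le\rho_0$. Fix $\rho\le\rho_0$ and $\delta>0$, and start from the first time at which $F_n+\epsilon_n\le\delta$. Since $r_n^2\le F_n\le2r_n^2$, the maximal inequality gives

$$\mathbb P(\liminf r_n=0,\ \limsup r_n>\rho)\le\delta/\rho^2 .$$

Let $\delta\to0$ and then $\rho\to0$. The claim about $\mathrm{MSE}_n$ follows from Fatou's lemma.

*Proof of (b).* All statements below hold almost surely.

*Step 1: the spread tends to zero.* Fix $\delta>0$. Call a step a *reset* if the selected ancestors have diameter at most $\delta$. We claim that every step is a reset with conditional probability at least some $p(\delta)>0$. We have

$$\log(w^i/w^j)=(x^i-x^j)\big(y-(x^i+x^j)/2\big).$$

The set of $y$ within $\delta^{-1}\log(2N^2)$ of some midpoint has Lebesgue measure bounded independently of the cloud. So $y$ avoids this set with probability bounded below. In that case, of any two particles more than $\delta$ apart, the lighter has weight at most $1/(2N^2)$. Such light particles have at most $1/2$ offspring in total on average. With probability at least $1/2$ none of them is selected, which proves the claim.

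By the Borel–Cantelli lemma, for all large $n$ there is a reset in $[n,n+\log^2n]$, and $\max_j|\xi^j|\le\sqrt{H_n}\log n$ at step $n$. Put $\epsilon_n=C\sqrt{\alpha_n}\log n$. The diameter then satisfies $D_{n+1}\le(1+\epsilon_n)D_n$ at every step, and $D_{n+1}\le\delta+\epsilon_nD_n$ at a reset. Since $\epsilon_n\log^2n\to0$, the diameter eventually at most doubles between resets. Its successive values $D,D'$ just after resets thus satisfy $D'\le\delta+D/2$, so $\limsup D_n\le4\delta$. Hence $s_n\to0$.

*Step 2: a contraction inequality.* There is $s_0>0$ such that, whenever $s_n\le s_0$,

$$\mathbb E_nF_{n+1}\le(1-\lambda_n)F_n+C\alpha_n^3,\qquad\lambda_n=\frac{c\,s_n^2}{1+|m_n|}. \tag{15}$$

To see this, use (6), where now $m^T\Gamma m\ge cs^2m^2/(1+|m|)$. If $r\le\rho_0$, then $\sigma^2-Cs^3r\ge cs^3$. If $r>\rho_0$ and $s\le\rho_0/2$, then $m^T\Gamma m\ge cs^2(1+r)$, which exceeds $Cs^3r+s^3$ for small $s$. In both cases

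$$\mathbb E_nF_{n+1}-F\le-\frac{c\,s^2m^2}{1+|m|}-cs^3+C\alpha s^2,$$

and Young's inequality gives (15). Since $\sum\alpha_n^3<\infty$, Step 1 and the Robbins–Siegmund theorem show that $F_n$ converges. In particular, $r_n$ is bounded.

*Step 3: the cloud does not freeze.* Write

$$\log s_n^2=\log s_1^2+\sum_{k<n}e_k+Y_n,\qquad e_k=\mathbb E_k\log(s_{k+1}^2/s_k^2),$$

so that $Y$ is a martingale. By Lemma 2, there is a finite random $B$ such that

$$e_k\ge\frac{\alpha_k}{2N}-Bs_k\log(k+1). \tag{16}$$

The same lemma shows that the increments of $Y$ have conditional variances $O(\log^2k)$. Put $\phi_n=\sqrt n\log^2n$. The martingale convergence theorem and Kronecker's lemma give $Y_n=o(\phi_n)$.

Let $j$ be the last index below $n$ with $e_j<0$, or $j=1$ if there is none. By (16), both $\log s_j^2$ and $e_j$ are at least $-O(\log n)$. Therefore

$$\log s_n^2\ge\log s_j^2+e_j+Y_n-Y_j\ge-o(\phi_n).$$

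As $s_n$ is bounded, it follows that $\sum_{k<n}e_k=o(\phi_n)$.

Sum (16) over $n/2\le k<n$. On this range $\sum\alpha_k$ is of order $\sqrt n\log^3n$, so $\sum s_k$ is eventually at least a positive random multiple of $\sqrt n\log^2n$. By the Cauchy–Schwarz inequality, there is a random $c'>0$ such that, for all large $n$,

$$\sum_{n/2\le k<n}\lambda_k\ge c'\log^4n. \tag{17}$$

*Step 4: the rate.* Let $b_n=\sqrt n/\log^{11}(n+1)$. Define $\Pi_1=b_1$ and $\Pi_{n+1}=\min(b_{n+1},\Pi_ne^{\lambda_n})$, which is known at time $n$. By (15), for all large $n$,

$$\mathbb E_n[\Pi_{n+1}F_{n+1}]\le\Pi_nF_n+Cb_{n+1}\alpha_n^3 .$$

The last term is $O(1/(n\log^2n))$, so $\Pi_nF_n$ is bounded by the Robbins–Siegmund theorem. Moreover,

$$\Pi_n=\min_{k\le n}\;b_k\exp\Big(\sum_{j=k}^{n-1}\lambda_j\Big).$$

The terms with $k\ge n/2$ are at least $b_n/\sqrt2$. By (17), the other terms exceed $b_n$ for large $n$. Hence $r_n^2\le F_n=O(1/b_n)$, which proves the claim. $\square$

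These results are asymptotic in $n$ at fixed $N$. They are compatible with the good performance of bandwidth modulation in the finite simulations of [1].

## 4 Non-linear models

The arguments for multinomial selection use little of the linear structure. In this section $|\cdot|$ is the Euclidean norm, and $r_n$ and $\mathrm{MSE}_n$ are measured from the true value $\theta$.

**Theorem 4.** *Assume multinomial selection.*

*(a) Suppose that the densities $g_n$ are positive and that, for some $\Lambda>0$ and all $x$ and $n$,*

$$\mathrm{KL}\big(g_n(\cdot|\theta)\,\|\,g_n(\cdot|x)\big)\le\tfrac\Lambda2|x-\theta|^2 .$$

*If $\alpha_n=\alpha\in[K/N,1]$, then $\liminf_n\frac1n\sum_{k\le n}\mathrm{MSE}_k\ge c_0\alpha/\Lambda$, with the constants of Theorem 1(a).*

*(b) Suppose that $y_n=f_n(\theta)+\eta_n$, where the $\eta_n$ are independent standard Gaussian vectors and the maps $f_n:\mathbb R^d\to\mathbb R^{d'}$ have a common Lipschitz constant. Fix $N$, the prior and any schedule. Then the conclusions of Theorem 2(a) hold for all but countably many $\theta$.*

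*Proof.* For (a), the change of variable $x\mapsto\sqrt\Lambda(x-\theta)$ gives (8). This is the only property of the model used in the proof of Theorem 1(a).

For (b), put $v=y_n-f_n(m_n)$ and $\zeta^i=f_n(x_n^i)-f_n(m_n)$. The log-weights become $t_i=v\cdot\zeta^i-|\zeta^i|^2/2$, with $|\zeta^i|\le Cs$ and $|\mathbb E_nv|\le C|m_n-\theta|$. Constants now also depend on $d'$ and the Lipschitz constant. The proofs of (2), (4), the multinomial case of (7), and Lemmas 3 and 5 use only these two bounds on the weights. They therefore remain valid.

The law $\mathbb Q$ in Lemma 4 does not depend on $\theta$. The events $\{m_n\to\theta\}$ are disjoint for distinct $\theta$, so at most countably many have positive $\mathbb Q$-probability. For every other $\theta$, the rest of the proof of Lemma 4 and the proof of Theorem 2(a) apply with $m_n-\theta$ in place of $m_n$. $\square$

Part (a) covers, for example, the models of part (b), logistic regression with bounded covariates, and Student location models.

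## 5 Conclusions

The error floor predicted in [1] is a property of the particle system itself. Under multinomial selection, a lower bound of the predicted order $\alpha$ holds well beyond the Gaussian model. The obstruction is also stronger than the moment recursion suggests, since no bandwidth sequence gives the optimal rate when resampling takes place at every step. Multinomial selection rules out almost sure convergence, and under systematic selection the best almost sure exponent in dimension one is exactly $1/4$.

Several questions remain open. Theorem 1 concerns time averages and identifies neither the constant nor the factor $d$ predicted in [1], and we do not expect its part (b) to be sharp. For arbitrary schedules, the bounds in mean of Theorem 2(c) are weaker than the almost sure ones. We have not shown that the exponent $1/4$ is attained when $d\ge2$. Finally, our lower bounds do not cover estimators averaged over time, as in [9], or resampling triggered by the effective sample size, which is the other remedy studied in [1].

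## References

1. P. Carmier, O. Kyrgyzov, P.-H. Cournède. A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219 (2017).
2. N. Gordon, D. Salmond, A. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* 140 (1993).
3. N. Kantas, A. Doucet, S. S. Singh, J. Maciejowski, N. Chopin. On particle methods for parameter estimation in state-space models. *Statist. Sci.* 30 (2015).
4. C. Musso, N. Oudjane, F. Le Gland. Improving regularised particle filters. In *Sequential Monte Carlo Methods in Practice*, Springer (2001).
5. M. West. Approximating posterior distributions by mixtures. *J. R. Stat. Soc. B* 55 (1993).
6. J. Liu, M. West. Combined parameter and state estimation in simulation-based filtering. In *Sequential Monte Carlo Methods in Practice*, Springer (2001).
7. F. Le Gland, N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14 (2004).
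8. P. Del Moral, M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587 (2026).
9. M. Gerber, R. Douc. A global stochastic optimization particle filter algorithm. *Biometrika* 109 (2022).
10. Y. Chen, M. Gerber, C. Andrieu, R. Douc. Self-organizing state-space models with artificial dynamics. arXiv:2409.08928 (2024).
11. M. Gerber, K. Heine. Online inference with multi-modal likelihood functions. *Ann. Statist.* 49 (2021).
12. N. Chopin, S. S. Singh, T. Soto, M. Vihola. On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* 50 (2022).
13. H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press (1971).
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).
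15. Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Math. USSR Sb.* 33 (1977).
16. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer (2009).

## Appendix A: Gaussian smoothing

**Lemma A.** *Let $H$ be positive semidefinite with $h^2=\operatorname{tr}H>0$. Let $W_t\in(\mathbb R^d)^k$ consist of $k$ independent Brownian motions with covariance $tH$, and let $Z$ be independent of $W$.*

*(a) If $k\ge2$, then $\mathbb E|Z+W_1|^{-1}\le2/h$.*

*(b) If $k\ge3$ and $Z$ is deterministic, then $\mathbb E\log|Z+W_1|^2\ge\log(|Z|^2+h^2)$.*

*(c) If $k=2$, $\psi(\rho)=\rho/\sqrt{1+\rho^2/\alpha}$ and $f(t)=\mathbb E\,\psi(|Z+W_t|)$, then*

$$f(1)^2\ge e^{-5h^2/\alpha}\big(f(0)^2+h^2\big).$$

*Proof.* (a) We have $\mathbb E\,e^{-\lambda|Z+W_1|^2/2}\le\det(I+\lambda H)^{-k/2}\le(1+\lambda h^2)^{-1}$. Inserting this in

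$$|z|^{-1}=(2\pi)^{-1/2}\int_0^\infty e^{-\lambda|z|^2/2}\lambda^{-1/2}\,d\lambda$$

gives the bound $\sqrt{\pi/2}/h$.

(b) The covariance of $W_1$ has trace $kh^2$ and norm at most $h^2$. For $\varphi(t)=\mathbb E\log(|Z+W_t|^2+\epsilon)$, Itô's formula and Jensen's inequality give

$$\varphi'\ge(k-2)h^2\,\mathbb E\big(|Z+W_t|^2+\epsilon\big)^{-1}\ge h^2e^{-\varphi}.$$

Integrate $(e^\varphi)'\ge h^2$ over $[0,1]$ and let $\epsilon\to0$.

(c) At $z=\rho e$ with $|e|=1$, the Hessian of $\psi(|z|)$ is $\psi''ee^T+(\psi'/\rho)(I-ee^T)$. Since $\psi''\le0\le\psi'$, its trace against $H\oplus H$ is at least $h^2(\psi''+\psi'/\rho)$. With $x=\psi^2/\alpha\in[0,1]$, direct calculation gives

$$\psi''+\frac{\psi'}\rho=\frac{(1-3x)(1-x)^2}{\psi}\ge\frac1\psi-\frac{5\psi}\alpha .$$

Apply Itô's formula to $\psi(\sqrt{|z|^2+\epsilon})$, whose Hessian is $O(1/|z|)$ uniformly in $\epsilon$. By (a), $\mathbb E|Z+W_t|^{-1}\le2/(h\sqrt t)$, so we may let $\epsilon\to0$ by dominated convergence. With Jensen's inequality this yields $f'\ge\frac{h^2}2(1/f-5f/\alpha)$ almost everywhere. Hence $(e^{5h^2t/\alpha}f^2)'\ge h^2$, and we integrate over $[0,1]$. $\square$

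## Appendix B: A negative moment of the sample mean

**Lemma B.** *Let $G_1,G_2,\dots$ be independent copies of a positive variable $G$ with $\mathbb E\,G=U$, $\mathbb E\,G^2\le B$ and $\mathbb E[1/G]\le J$. For even $l$, the mean $\bar G_l$ of the first $l$ copies satisfies*

$$\mathbb E\,\frac U{\bar G_l}\le1+\frac{8B}{lU^2}+2UJ\,e^{-lU^2/(4B)} .$$

*Proof.* The left side equals $lU\int_0^\infty\varphi(\lambda)^l\,d\lambda$, where $\varphi(\lambda)=\mathbb E\,e^{-\lambda G}\le\exp(-\lambda U+\lambda^2B/2)$.

For $\lambda\le U/B$, the inequality $e^x\le1+xe^x$ gives

$$\varphi^l\le e^{-l\lambda U}+\tfrac12l\lambda^2B\,e^{-l\lambda U/2}.$$

Integrating this bound produces the first two terms.

For $\lambda>U/B$, we have $\varphi^{l/2}\le\varphi(U/B)^{l/2}\le e^{-lU^2/(4B)}$. Also $\int_0^\infty\varphi^{l/2}d\lambda=(2/l)\,\mathbb E[1/\bar G_{l/2}]\le2J/l$ by convexity. Together these produce the third term. $\square$

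## Appendix C: Proof of Lemma 3

By the data processing inequality, the divergence is at most $e^{|\delta|^2}-1$. For the same reason, it suffices to prove the second claim for the laws of $(a,\xi)$.

Let $k_v$ be the density of $(a,\xi)$ given $v$. A common dominating measure exists, because $H$ has the same range for all $v$. Write $\mathsf H^2(v,v')=\int(\sqrt{k_v}-\sqrt{k_{v'}})^2$ for the squared Hellinger distance, and put $t=2\sqrt Ns|v-v'|$. We claim that

$$\mathsf H^2(v,v')\le Ct^\kappa. \tag{18}$$

Since $\mathsf H^2\le2$, we may assume $t\le1$. Squared Hellinger distance is subadditive over independent coordinates, so we treat the ancestors and the perturbations separately.

Each ratio $w^i(v)/w^i(v')$ lies in $[e^{-t},e^t]$. Multinomial ancestors therefore contribute at most $N(e^{t/2}-1)^2\le Ct^2$. By (1), systematic ancestors contribute at most $2N^2\|w(v)-w(v')\|_1\le Ct$.

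For the perturbations, the formula $\Sigma(v)=\frac12\sum_{i,j}w^iw^j(z^i-z^j)(z^i-z^j)^T$ shows that the eigenvalues $\lambda_i$ of $\Sigma(v)$ relative to $\Sigma(v')$, on their common range, lie in $[e^{-2t},e^{2t}]$. If $H\neq0$, the Hellinger affinity of the two laws of $\xi^j$ is

$$\prod_i\cosh\big(\tfrac12\log\lambda_i\big)^{-1/2}\ge e^{-dt^2/4}.$$

So the perturbations contribute at most $Ct^2$, and (18) holds.

Now let $v,v'$ be independent $\mathcal N(e,I)$. Put $\varrho=\exp(\delta\cdot(v-e)-|\delta|^2/2)$, and define $\varrho'$ likewise from $v'$. The two densities to be compared are $q=\mathbb E\,k_v$ and $p=\mathbb E[\varrho k_v]$, and

$$p-q=\tfrac12\,\mathbb E\big[(\varrho-\varrho')(k_v-k_{v'})\big].$$

Since $\mathbb E(\sqrt{k_v}+\sqrt{k_{v'}})^2\le4q$, the Cauchy–Schwarz inequality gives

$$\frac{(p-q)^2}q\le\mathbb E\Big[(\varrho-\varrho')^2\big(\sqrt{k_v}-\sqrt{k_{v'}}\big)^2\Big].$$

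Integrating and using (18), we obtain

$$\chi^2\le Cs^\kappa\,\mathbb E\big[(\varrho-\varrho')^2|v-v'|^\kappa\big]\le Cs^\kappa\big(\mathbb E(\varrho-1)^4\big)^{1/2}.$$

Finally, $\mathbb E(\varrho-1)^4=e^{6|\delta|^2}-4e^{3|\delta|^2}+6e^{|\delta|^2}-3\le C|\delta|^4$ for $|\delta|\le1$. $\square$
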